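# Sign-Perturbed Sums (SPS) with Independent Asymmetric Noise: Exact Worst-Case Coverage and a Characterisation of Uniform Robustness

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Sign-Perturbed Sums (SPS) method gives exact confidence regions in linear regression when the noise terms are independent and symmetric. Carè, Csáji and Campi proved that, for $n$ observations, the coverage stays near its nominal value if the asymmetric deviation of the noise is much smaller than $1/n$. Assuming independent noise and deterministic regressors, we replace their bound by the exact worst-case coverage, for every sample size and every setting of the algorithm. The critical deviation turns out to be of order $1/\sqrt n$. We then weaken the hypothesis, using an index of asymmetry that can be small even when the noise and its mirror image have disjoint supports. For fixed algorithm parameters, the coverage tends to its nominal value, uniformly over regressors and odd nondecreasing score functions, if and only if an aggregate of these indices tends to zero. The worst-case coverage over the same family tends to zero if and only if the aggregate diverges. Both statements follow from dimension-free finite-sample bounds that need no moment assumptions.**

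## I. Introduction

A parameter estimate is more useful when it comes with a confidence region that is valid for the available sample size. The *Sign-Perturbed Sums* (SPS) method [3] provides such regions around the least-squares estimate. Its exactness rests on the symmetry of the noise, which sensor offsets or quantisation can destroy. It is therefore important to know how much asymmetry SPS tolerates, and how asymmetry should be measured.

### A. Problem Setting

The data are generated by

$$Y_t=\varphi_t^{\mathrm T}\theta^*+N_t,\qquad t=1,\dots,n. \tag{1}$$

Throughout, the noise terms $N_t$ are *independent*, the regressors $\varphi_t\in\mathbb R^d$ are *deterministic*, and $R_n\triangleq\frac1n\sum_t\varphi_t\varphi_t^{\mathrm T}$ is invertible.

A *score* is an odd nondecreasing function from $\mathbb R$ to $\mathbb R$. Given scores $\psi_1,\dots,\psi_n$ and integers $0<q<m$, let

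$$S_i(\theta)\triangleq R_n^{-\frac12}\frac1n\sum_{t=1}^n\alpha_{i,t}\,\varphi_t\,\psi_t(Y_t-\varphi_t^{\mathrm T}\theta),\qquad i=0,\dots,m-1, \tag{2}$$

where $\alpha_{0,t}=1$ and the other $\alpha_{i,t}$ are i.i.d. fair signs, independent of the noise. The region $\widehat\Theta$ consists of those $\theta$ for which at least $q$ of the norms $\|S_i(\theta)\|$, $i\ge1$, exceed $\|S_0(\theta)\|$. Ties are broken by an independent uniform random permutation.

Standard SPS has $\psi_t(y)=y$, and the least-absolute-deviation variant LAD-SPS [2] has $\psi_t=\operatorname{sign}$. We study the *coverage*

$$C\triangleq\mathbb P\{\theta^*\in\widehat\Theta\},$$

which equals $1-q/m$ for symmetric noise.

### B. Robustness Results in the Literature

Carè, Csáji and Campi [2] defined the *asymmetric deviation* $\eta_V\triangleq\mathbb E[\operatorname{sign}(V)\mid |V|]$ of a random variable $V$. Their Theorem 2 states that, if $|\eta_{N_t}|\le\bar\eta$ almost surely for all $t$, then standard SPS satisfies

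$$C\ge(1+\bar\eta)^{-n}-q/m. \tag{3}$$

If each $N_t$ is within total variation distance $\nu$ of a symmetric law, they also obtain

$$C\ge1-q/m-n\nu. \tag{4}$$

Total variation bounds are likewise known for conformal prediction [1] and for permutation tests in regression [8]. Other approaches replace symmetry by exchangeable or i.i.d. noise and change the algorithm [7], [14]. Asymptotic validity without symmetry has been proved under moment or consistency conditions [12], [5], [10].

Given the noise magnitudes, $|\eta_{N_t}|\le\bar\eta$ is Rosenbaum's sensitivity model [13], in which the worst case is known for one-sided scalar signed-score statistics. The composition theorems of differential privacy [6], [4] bound the probability of an arbitrary event under biased signs, and they already exhibit the scale $1/\sqrt n$. Section II adapts their likelihood-ratio argument. Such arguments give no useful guarantee when the noise law and its mirror image are mutually singular, a case that Section III covers.

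### C. Aim and Structure

Section II determines the exact worst-case coverage for arbitrary laws of $|\eta_{N_1}|,\dots,|\eta_{N_n}|$. This gives the best possible versions of (3) and (4), and a way to robustify SPS.

Section III introduces a weaker measure of asymmetry and proves that it characterises robustness uniformly over regressors and scores. The guarantees there apply to standard SPS and LAD-SPS individually, while the necessity statements concern the whole family (2). Section IV compares the bounds numerically.

## II. Exact Worst-Case Coverage of SPS

Put $X_t\triangleq\psi_t(N_t)$ and $v_t\triangleq R_n^{-1/2}\varphi_t/n$. For $a\in\{\pm1\}^n$ and $x\in\mathbb R^n$, write $ax$ for the coordinatewise product, and set

$$\Delta_a(x)\triangleq\Big\|\sum_tv_tx_t\Big\|^2-\Big\|\sum_ta_tv_tx_t\Big\|^2=4\Big\langle\sum_{a_t=1}v_tx_t,\sum_{a_t=-1}v_tx_t\Big\rangle. \tag{5}$$

For $u\in[0,1]$, define

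$$\chi_u(y)\triangleq\mathbb 1\{y<0\}+u\,\mathbb 1\{y=0\},\qquad p_u(x)\triangleq2^{-n}\sum_a\chi_u(\Delta_a(x)).$$

Note that $p_u(-x)=p_u(x)$.

Let $U$ be uniform on $[0,1]$ and let $B\sim\mathrm{Beta}(q,m-q)$, independent of each other and of the noise. Then $\mathbb EB=q/m$, and the density of $B$ has a maximum $L\le m-1$. Finally, put $\Pi\triangleq p_U(X)$.

*Lemma 1:* We have $1-C=\mathbb P\{\Pi<B\}$. Moreover, if $x$ is fixed and $\sigma$ is uniform on $\{\pm1\}^n$ and independent of $U$, then $p_U(\sigma x)$ is uniform on $[0,1]$.

*Proof:* Generate the permutation from i.i.d. uniform labels $U,U_1,\dots,U_{m-1}$, with $S_i$ winning a tie against $S_0$ when $U_i<U$. Given $(X,U)$, the number of sums that beat $S_0(\theta^*)$ is $\mathrm{Bin}(m-1,\Pi)$. The first claim follows because $B$ has the law of the $q$th smallest of $m-1$ independent uniform variables.

For the second claim, let $Q(\sigma)=\|\sum_t\sigma_tv_tx_t\|$. Given $Q(\sigma)=z$, the variable $p_U(\sigma x)$ is uniform between $\mathbb P\{Q>z\}$ and $\mathbb P\{Q\ge z\}$. These intervals tile $[0,1]$ and have lengths $\mathbb P\{Q=z\}$. ■

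### A. Least Favourable Noise

For $e\in[-1,1]^n$, let $\mathrm P_e$ be the law of independent signs $\sigma_t$ with means $e_t$, and let $\mathrm E_e$ be the corresponding expectation. Define

$$\ell_e(\sigma)\triangleq\frac12\prod_t(1+e_t\sigma_t)+\frac12\prod_t(1-e_t\sigma_t),$$

$$T_e(b)\triangleq\max\{\mathrm E_0[\ell_e\phi]:0\le\phi\le1,\ \mathrm E_0\phi\le b\},\qquad W(e)\triangleq\mathbb E\,T_e(B). \tag{6}$$

If $\phi(-\sigma)=\phi(\sigma)$, then $\mathrm E_0[\ell_e\phi]=\mathrm E_e\phi$. By the Neyman–Pearson lemma, the maximum in (6) is attained by any $\phi$ with $\mathrm E_0\phi=b$ that equals one where $\ell_e$ is above some threshold and zero where it is below.

Since $\ell_e$ is affine in each $e_t$, the function $W$ is convex in each coordinate. The substitution $\sigma_t\mapsto-\sigma_t$ shows that it is even in each coordinate. Hence $W$ is coordinatewise nondecreasing on $[0,1]^n$.

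*Lemma 2:* Let $d=1$, $\varphi_t=1$ and $e\in[0,1]^n$. Take $M>w(e)\triangleq\sum_{t:e_t<1}\operatorname{artanh}e_t$. Put $x_t=\operatorname{artanh}e_t$ if $e_t<1$, and $x_t=M$ otherwise. If $\sigma\sim\mathrm P_e$, then

$$\mathbb P\{p_U(\sigma x)<B\}=W(e).$$

*Proof:* We first show that $\ell_e$ is a nondecreasing function of $Q=|\sum_t\sigma_tx_t|$. For $e_t<1$ we have $1+e_t\sigma_t=\sqrt{1-e_t^2}\exp(\sigma_tx_t)$. So, if no $e_t$ equals one, $\ell_e$ is proportional to $\cosh Q$.

Suppose that $k\ge1$ of the $e_t$ equal one, and let $z=\sum_{e_t<1}\sigma_tx_t$. If the corresponding $k$ signs have a common value $s$, then $Q=kM+sz$ and $\ell_e$ is proportional to $\exp(sz)$. Otherwise $\ell_e=0$ and $Q\le(k-2)M+w(e)<kM-w(e)$. This proves the monotonicity.

By the proof of Lemma 1, the even function $\phi(\sigma)=\mathbb P\{p_U(\sigma x)<b\mid\sigma\}$ is a threshold test in $Q$ with $\mathrm E_0\phi=b$. It is therefore optimal in (6), so $\mathrm E_e\phi=T_e(b)$. Integrating over the law of $B$ finishes the proof. ■

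*Theorem 1 (Exact Worst Case):* Let $N_1,\dots,N_n$ be independent and put $D_t\triangleq|\eta_{N_t}|$. For all regressors and scores,

$$C\ge1-\mathbb E\,W(D_1,\dots,D_n). \tag{7}$$

For any prescribed laws of the $D_t$ on $[0,1]$, the right-hand side is the infimum of $C$ over noises with these laws, already for standard SPS with $d=1$ and $\varphi_t=1$.

*Proof:* Write $N_t=\sigma_t|N_t|$, taking an independent fair sign when $N_t=0$. Condition on the magnitudes. Then $X=\sigma x$ with $x$ fixed and $\sigma\sim\mathrm P_e$, where $e_t=\eta_{N_t}$.

The function $\phi(\sigma)=\mathbb P\{p_U(\sigma x)<b\mid\sigma\}$ is even, and $\mathrm E_0\phi=b$ by Lemma 1. Hence $\mathrm E_e\phi\le T_e(b)$. The conditional error probability is thus at most $W(e)=W(D)$, which proves (7).

For sharpness, draw independent $D_t$ with the prescribed laws and then draw $\sigma\sim\mathrm P_D$. Set $N_t=\sigma_tx_t$, with $x$ as in Lemma 2 for $e=D$. Here $M>0$ is a constant that is not an atom of any $\operatorname{artanh}D_t$. The $N_t$ are independent and $|N_t|$ determines $D_t$ almost surely, so $\eta_{N_t}=D_t$. Lemma 2 gives

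$$1-C\ge\mathbb E[W(D)\mathbb 1\{w(D)<M\}].$$

Let $M\to\infty$. ■

### B. Optimal Robustness Bounds

*Corollary 1 (Bounded Deviation):* If $|\eta_{N_t}|\le\bar\eta\le1$ almost surely for all $t$, then

$$C\ge1-W(\bar\eta,\dots,\bar\eta). \tag{8}$$

Equality holds for standard SPS and LAD-SPS when $d=1$, $\varphi_t=1$, and the $N_t$ are signs with mean $\bar\eta$. Furthermore, for arbitrary independent noise and $\kappa\triangleq\sum_t\mathbb E\,\eta_{N_t}^2$,

$$C\ge1-\frac qm-\sqrt{\frac qm\Big(1-\frac qm\Big)(\cosh\kappa-1)}. \tag{9}$$

*Proof:* Monotonicity of $W$ gives (8). Equality follows from Lemma 2 because $p_u$ is scale invariant; the case $\bar\eta=0$ is immediate.

Expanding the products gives $\ell_e=\sum_{|A|\text{ even}}\prod_{t\in A}e_t\sigma_t$. By orthogonality and independence,

$$\mathbb E\operatorname{Var}_0(\ell_D)=\sum_{|A|\ge2\text{ even}}\ \prod_{t\in A}\mathbb ED_t^2\le\sum_{j\ge1}\frac{\kappa^{2j}}{(2j)!}=\cosh\kappa-1.$$

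Cauchy–Schwarz gives $T_e(b)\le b+\sqrt{b(1-b)\operatorname{Var}_0(\ell_e)}$. Insert this in (7) and apply Jensen's inequality. ■

The value in (8) is easy to compute. For $e=(\bar\eta,\dots,\bar\eta)$, the graph of $T_e$ is the polygon through the binomial tail pairs

$$\Big(\mathrm P_0\big\{|\textstyle\sum_t\sigma_t|>j\big\},\ \mathrm P_e\big\{|\sum_t\sigma_t|>j\big\}\Big),\qquad j=-1,\dots,n.$$

By (9), the loss of coverage is $O(n\bar\eta^2)$, compared with $O(n\bar\eta)$ in (3).

If $m,q$ are fixed and $\sqrt n\,\bar\eta\to\mu$, the central limit theorem applies to the extremal noise. The value in (8) then tends to the probability that at least $q$ of $|Z_1|,\dots,|Z_{m-1}|$ exceed $|Z_0+\mu|$, where the $Z_i$ are i.i.d. standard normal. This is below $1-q/m$ for every $\mu>0$, so $1/\sqrt n$ is the critical scale.

*Corollary 2 (Total Variation):* Suppose that each $N_t$ is within total variation distance $\nu\le1/2$ of a symmetric law. Let $K\sim\mathrm{Bin}(n,2\nu)$ be independent of $B$. Then

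$$1-C\le\mathbb E\min\{1,2^{(K-1)_+}B\}\le\frac qm\cosh(2n\nu). \tag{10}$$

The first inequality is an equality for standard SPS with $d=1$, $\varphi_t=1$ and $N_t\sim\mathrm{Bernoulli}(2\nu)$.

*Proof:* Regard $\eta_{N_t}$ as a function of the magnitude, and let $A=\{y:y\,\eta_{N_t}(|y|)>0\}$. Then

$$\mathbb ED_t=\mathbb P\{N_t\in A\}-\mathbb P\{-N_t\in A\}\le2\nu.$$

By convexity and monotonicity of $W$, replacing the $D_t$ by independent $\mathrm{Bernoulli}(2\nu)$ variables cannot decrease $\mathbb EW(D)$. If $e\in\{0,1\}^n$ has $k$ ones, then $T_e(b)=\min\{1,2^{(k-1)_+}b\}$. This proves the first inequality, and Lemma 2 with $M=1$ gives the case of equality. Finally,

$$\mathbb E\,2^{(K-1)_+}=\tfrac12(1+2\nu)^n+\tfrac12(1-2\nu)^n\le\cosh(2n\nu).\qquad■$$

### C. Robustifying SPS

Given $\bar\eta$, standard SPS has coverage at least $1-\delta$ for all regressors and all admissible noises exactly when $(m,q)$ satisfies $W(\bar\eta,\dots,\bar\eta)\le\delta$. Since $T_e(b)^2\le b\,\mathrm E_0\ell_e^2$, it suffices to take

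$$q/m\le\delta^2/\cosh(n\bar\eta^2).$$

The result is an ordinary SPS region, so it remains star convex around the least-squares estimate [3]. It avoids the search over $2^{|\mathcal U|}$ sign assignments in [2], where $\mathbb E|\mathcal U|=n\bar\eta/(1+\bar\eta)$. The required $m$ does, however, grow with $n\bar\eta^2$.

## III. Robustness under Monotone Asymmetry

The deviation $\eta_V$ compares the law of $V$ with its mirror image point by point, so an arbitrarily small displacement can make it maximal. We now use a weaker quantity. Define

$$r_+(V)\triangleq\sup\{\mathbb E\psi(V):\psi\text{ a bounded score},\ \mathbb E\psi(V)^2\le1\},$$

and call $r(V)\triangleq\max\{r_+(V),r_+(-V)\}$ the *monotone asymmetry* of $V$. For every bounded score,

$$|\mathbb E\psi(V)|\le r(V)\,\|\psi(V)\|_2. \tag{11}$$

Compositions of scores are scores, so $r(\psi(V))\le r(V)$ for every score $\psi$. Since $\mathbb E\psi(V)=\mathbb E[\eta_V\psi(|V|)]$, we also have $r(V)^2\le\mathbb E\eta_V^2\le1$.

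Put $r_t\triangleq r(N_t)$ and

$$\rho^2\triangleq\sum_{t=1}^nr_t^2-\max_tr_t^2. \tag{12}$$

Under the hypothesis of (3) we have $\rho^2\le n\bar\eta^2$, and under that of (4) we have $\rho^2\le2n\nu$. There is also a sufficient condition on the distribution function alone:

$$|\mathbb P\{V>x\}-\mathbb P\{V<-x\}|\le\epsilon\,\mathbb P\{|V|>x\}\ \ \text{for all }x\ge0\quad\Longrightarrow\quad r(V)\le\epsilon. \tag{13}$$

Indeed, the hypothesis passes by limits to closed half-lines $[x,\infty)$ with $x>0$. The identity $\psi(V)=\int_0^\infty\operatorname{sign}(V)\mathbb 1\{\psi(|V|)>s\}\,ds$ then gives $|\mathbb E\psi(V)|\le\epsilon\,\mathbb E|\psi(V)|$.

*Remark 1 (Quantised Outputs):* Let $Y_t$ be $\varphi_t^{\mathrm T}\theta^*$ plus independent standard Laplace noise, rounded to the nearest point of $\lambda\mathbb Z$. Unless $2\varphi_t^{\mathrm T}\theta^*\in\lambda\mathbb Z$, the supports of $N_t$ and $-N_t$ are disjoint. Then $|\eta_{N_t}|=1$ and $\nu\ge1/2$, however fine the grid is.

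On the other hand, both tails in (13) lie between $\frac12\exp(-x-\lambda/2)$ and $\frac12\exp(-x+\lambda/2)$. Hence $r_t\le\tanh(\lambda/2)$ and $\rho\le\lambda\sqrt n/2$.

The next lemma uses the classical isotonic projection [11].

*Lemma 3:* For every real random variable $V$ there is a nondecreasing $h:[0,\infty)\to[0,1]$, with $h(0)=0$, such that $H\triangleq h(|V|)$ satisfies:

(a) $\mathbb E\psi(V)\le\mathbb E[H\psi(|V|)]$ for every bounded score $\psi$;

(b) $\mathbb E[\operatorname{sign}(V)\mid H]=H$ on $\{H>0\}$;

(c) $\mathbb EH^2=r_+(V)^2$.

*Proof:* Work in $L^2$ of the law of $|V|$. Let $\mathcal K$ be the convex cone of elements with a nondecreasing $[0,\infty]$-valued version that vanishes at zero. It is closed, as one sees by taking the upper limit of an almost surely convergent subsequence. Let $h$ be the projection of $\eta_V$ onto $\mathcal K$. Truncation at one does not increase the distance to $\eta_V$, so we may take $h\le1$.

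The projection satisfies $\langle\eta_V-h,k\rangle\le0$ for all $k\in\mathcal K$, which gives (a).

If $f$ is Lipschitz and $f(0)=0$, then $h\pm\epsilon f(h)\in\mathcal K$ for small $\epsilon>0$. Hence $\mathbb E[(\operatorname{sign}(V)-H)f(H)]=0$ for all such $f$, which gives (b).

By (a) and Cauchy–Schwarz, $r_+(V)\le\|H\|_2$. By (b), the score $\psi(y)=\operatorname{sign}(y)h(|y|)$ satisfies $\mathbb E\psi(V)=\mathbb E\psi(V)^2=\mathbb EH^2$. This proves (c). ■

We also need Le Cam's inequalities. For signs indexed by a set $J$, put

$$A_J(e)\triangleq\sum_\sigma\sqrt{\mathrm P_e(\sigma)\mathrm P_{-e}(\sigma)}=\prod_{t\in J}\sqrt{1-e_t^2}.$$

Then

$$\tfrac12A_J(e)^2\le\sum_\sigma\min\{\mathrm P_e(\sigma),\mathrm P_{-e}(\sigma)\}\le A_J(e). \tag{14}$$

The right inequality holds termwise. The left follows from $A_J^2\le(\sum\min)(\sum\max)\le2\sum\min$.

### A. Coverage Guarantees

The main step is the following lemma. It combines a Russo-type derivative formula with the Bessel-inequality argument for the influences of monotone Boolean functions (see [9]). SPS itself is not monotone in the noise. However, by (5), each pairwise comparison is a linear threshold function of one block of variables once the other block is fixed.

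*Lemma 4:* For every 1-Lipschitz $g:[0,1]\to\mathbb R$,

$$\Big|\mathbb Eg(\Pi)-\int_0^1g(s)\,ds\Big|\le\frac\pi2\rho.$$

*Proof:* *Step 1: interpolation.* Choose $t_0$ maximising $r_t$. For $\tau\in[0,1]$, let $\xi_t$, $t\ne t_0$, be independent signs with mean $\tau$, independent of $(X,U)$. Put $X^\tau_t=\xi_tX_t$ for $t\ne t_0$, and $X^\tau_{t_0}=X_{t_0}$. Then $X^1=X$.

Multiplying $X^0$ by one further independent fair sign makes all $n$ multipliers i.i.d. and fair, and it leaves $p_U$ unchanged. So $p_U(X^0)$ is uniform by Lemma 1.

Fix $u$, and put $f=g\circ p_u$ and $G(\tau)=\mathbb Ef(X^\tau)$. It suffices to prove

$$|G'(\tau)|\le\frac{\rho}{\sqrt{1-\tau^2}},\qquad0\le\tau<1, \tag{15}$$

and then integrate over $\tau$ and $u$.

For a given $t$, let $(x;y)$ denote $x$ with its $t$th coordinate replaced by $y$. Differentiating the law of the $\xi_t$ gives

$$G'(\tau)=\sum_{t\ne t_0}\mathbb Ef_t(X_t),\qquad f_t(y)\triangleq\tfrac12\mathbb E[f(X^\tau;y)-f(X^\tau;-y)].$$

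*Step 2: $f_t$ is a difference of scores.* Let $I_a=\chi_u\circ\Delta_a$, with $a$ uniform on $\{\pm1\}^n$ and independent of everything else. Define

$$k_t(y)\triangleq\tfrac12\operatorname{sign}(y)\,\mathbb E|I_a(X^\tau;y)-I_a(X^\tau;-y)|.$$

By (5), $\Delta_a(x;y)$ is affine in $y$, so $I_a(x;y)$ is monotone in $y$. For $0\le y<y'$, the Lipschitz property of $g$ and this monotonicity give

$$\begin{aligned}|f_t(y')-f_t(y)|&\le\tfrac12\mathbb E|I_a(X^\tau;y')-I_a(X^\tau;y)|+\tfrac12\mathbb E|I_a(X^\tau;-y)-I_a(X^\tau;-y')|\\&=k_t(y')-k_t(y).\end{aligned}$$

Both $f_t$ and $k_t$ are odd. Therefore $|f_t|\le|k_t|$, and $\psi^\pm=(k_t\pm f_t)/2$ are bounded scores. They satisfy $f_t=\psi^+-\psi^-$ and $(\psi^+)^2+(\psi^-)^2\le k_t^2$. By (11) and $r(X_t)\le r_t$,

$$|\mathbb Ef_t(X_t)|\le r_t\big(\|\psi^+(X_t)\|_2+\|\psi^-(X_t)\|_2\big)\le\sqrt2\,r_t\|k_t(X_t)\|_2. \tag{16}$$

*Step 3: summing over $t$.* Fix $a$, and let $J$ be either $\{t:a_t=1\}$ or $\{t:a_t=-1\}$. Condition on $(X_s^\tau)_{s\notin J}$, and denote conditional expectation and variance by $\mathbb E'$ and $\operatorname{Var}'$. By (5), there are constants $c_t$ such that

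$$I_a(X^\tau)=\chi_u\Big(\sum_{t\in J}c_tX_t^\tau\Big).$$

For $t\in J$, put $F_t(y)=\mathbb E'I_a(X^\tau;y)$. The direction of monotonicity in $y$ depends only on $c_t$, so

$$\mathbb E'|I_a(X^\tau;y)-I_a(X^\tau;-y)|=|F_t(y)-F_t(-y)|. \tag{17}$$

Let $\omega_t=\frac14\mathbb E'(F_t(X_t)-F_t(-X_t))^2$. For $t\ne t_0$, conditioning further on $X_t$ gives

$$\operatorname{Var}'F_t(\xi_tX_t)\ge(1-\tau^2)\,\omega_t.$$

After centring, the variables $F_t(X_t^\tau)$, $t\in J$, are projections of $I_a(X^\tau)$ onto mutually orthogonal subspaces. By Bessel's inequality,

$$(1-\tau^2)\sum_{t\in J\setminus\{t_0\}}\omega_t\le\operatorname{Var}'I_a(X^\tau)\le\tfrac14.$$

For each $a$, every $t$ lies in exactly one of the two blocks, and this block defines $\omega_t$. By (17) and Jensen's inequality, $\mathbb Ek_t(X_t)^2\le\mathbb E\omega_t$. Adding the two blocks yields

$$\sum_{t\ne t_0}\mathbb Ek_t(X_t)^2\le\frac1{2(1-\tau^2)}.$$

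Together with (16) and Cauchy–Schwarz, this proves (15). ■

*Theorem 2 (Coverage under Monotone Asymmetry):* For independent noise and all regressors and scores,

$$\Big|C-\Big(1-\frac qm\Big)\Big|\le\min\Big\{\frac\pi2L\rho,\ \sqrt{\pi\rho}\Big\}, \tag{18}$$

and

$$C\ge2^{-q(\rho^2+3)}. \tag{19}$$

*Proof:* The function $s\mapsto\mathbb P\{B>s\}$ is $L$-Lipschitz and has integral $q/m$. Lemmas 1 and 4 thus give the first bound in (18).

For the second, apply Lemma 4 to $g(s)=\min\{\delta,(b+\delta-s)_+\}$, where $b\in[0,1]$ and $\delta>0$. This gives

$$\mathbb P\{\Pi\le b\}\le b+\frac\delta2+\frac{\pi\rho}{2\delta}.$$

The infimum over $\delta$ is $b+\sqrt{\pi\rho}$. The same argument applies to $1-\Pi$, so $|\mathbb P\{\Pi<b\}-b|\le\sqrt{\pi\rho}$. Integrating over the law of $B$ completes the proof of (18).

For (19), the binomial representation in the proof of Lemma 1 gives $C\ge\mathbb E\Pi^q\ge(\mathbb E\Pi)^q$. Also, $\mathbb E\Pi=\mathbb E\chi_{1/2}(\Delta_a(X))$ with $a$ uniform.

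Fix $a$, put $J=\{t:a_t=1\}$, and condition on $(X_s)_{s\notin J}$. Then $\Delta_a(X)=\sum_{t\in J}V_t$, where the $V_t=c_tX_t$ are independent and $r_+(V_t)\le r_t$. Let $H_t$ be given by Lemma 3 for $V_t$. Independently for each $t$, put $\tilde V_t=\sigma_t|V_t|$, where the sign $\sigma_t$ has conditional mean $H_t$ given $|V_t|$.

Splitting a bounded nonincreasing function $F$ into its even and odd parts and using Lemma 3(a) shows that $\mathbb EF(V_t)\ge\mathbb EF(\tilde V_t)$. Replacing the variables one at a time, we obtain

$$\mathbb E'\chi_{1/2}\Big(\sum_{t\in J}V_t\Big)\ge\mathbb E'\chi_{1/2}\Big(\sum_{t\in J}\tilde V_t\Big).$$

On the right, condition on the magnitudes and pair $\sigma$ with $-\sigma$. Since $\chi_{1/2}(y)+\chi_{1/2}(-y)=1$, the conditional expectation is at least

$$\tfrac12\sum_\sigma\min\{\mathrm P_H(\sigma),\mathrm P_{-H}(\sigma)\}\ge\tfrac14\prod_{t\in J}(1-H_t^2),$$

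by (14). Now use Lemma 3(c) and average over $a$. As $1-x/2\ge2^{-x}$ on $[0,1]$,

$$\mathbb E\Pi\ge\tfrac14\prod_t(1-r_t^2/2)\ge2^{-2-\sum_tr_t^2}\ge2^{-\rho^2-3}.\qquad■$$

### B. Necessity

For *given* noise laws, let $C_*$ be the infimum of $C$ over all dimensions, regressors and scores. The next theorem shows that $\rho$ describes every individual sequence of noise laws, and not only the worst member of a class.

*Theorem 3 (Converse):* For any independent $N_1,\dots,N_n$,

$$C_*\le1-\frac qm-\frac{q(m-q)}{m(m+1)}\big(1-\exp(-\rho^2/4)\big)^2, \tag{20}$$

and

$$C_*\le3L\exp(-\rho^2/8). \tag{21}$$

*Proof:* Take $d=1$ and choose $\varphi_t\in\{\pm1\}$ so that $V_t=\varphi_tN_t$ satisfies $r_+(V_t)=r_t$. Let $h_t$ and $H_t$ be given by Lemma 3 for $V_t$. Use the scores

$$\psi_t(y)=\operatorname{sign}(y)\min\{\operatorname{artanh}h_t(|y|),M\}.$$

By Lemma 3(b),

$$\varphi_t\psi_t(N_t)=\sigma_t\min\{\operatorname{artanh}H_t,M\},$$

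where $\sigma\sim\mathrm P_H$ given $H$; when $H_t=0$ we take an independent fair sign. Lemma 2 applies on the event $\{w(H)<M\}$. Letting $M\to\infty$ gives

$$1-C_*\ge\mathbb EW(H),\qquad\text{where }\mathbb EH_t^2=r_t^2. \tag{22}$$

To prove (20), split the indices into sets $J_1,J_2$ with $\sum_{t\in J_j}r_t^2\ge\rho^2/2$ for $j=1,2$. Assigning each index in turn to the currently lighter set achieves this, because the two totals never differ by more than $\max_tr_t^2$.

On $\{\pm1\}^{J_j}$, let $\zeta_j=\operatorname{sign}(\mathrm P_e-\mathrm P_{-e})$. This function is odd, and by (14),

$$\mathrm E_e\zeta_j=1-\sum_\sigma\min\{\mathrm P_e(\sigma),\mathrm P_{-e}(\sigma)\}\ge1-A_{J_j}(e).$$

The even function $\phi=b+b(1-b)\zeta_1\zeta_2$ is feasible in (6). Therefore

$$T_e(b)\ge b+b(1-b)(1-A_{J_1}(e))(1-A_{J_2}(e)).$$

The variables $A_{J_1}(H)$ and $A_{J_2}(H)$ are independent, and

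$$\mathbb EA_{J_j}(H)\le\prod_{t\in J_j}\sqrt{1-r_t^2}\le\exp(-\rho^2/4).$$

Since $\mathbb E[B(1-B)]=q(m-q)/(m(m+1))$, inequality (20) follows from (22).

To prove (21), put $\Lambda(e)=\mathrm E_0\sqrt{\ell_e}$. Subadditivity of the square root gives

$$\Lambda(e)\le\sqrt2\prod_t\frac{\sqrt{1+e_t}+\sqrt{1-e_t}}2\le\sqrt2\prod_t\Big(1-\frac{e_t^2}8\Big).$$

By Markov's inequality, $\phi=\mathbb 1\{\sqrt{\ell_e}>\Lambda(e)/b\}$ is feasible in (6). It satisfies $\mathrm E_0[\ell_e(1-\phi)]\le\Lambda(e)^2/b$. Hence

$$1-T_e(b)\le\min\{1,\Lambda(e)^2/b\}\le\Lambda(e)/\sqrt b.$$

Finally, $\mathbb EB^{-1/2}\le2L$ and $\mathbb E\Lambda(H)\le\sqrt2\exp(-\rho^2/8)$, so (22) gives (21). ■

*Corollary 3 (Characterisation of Uniform Robustness):* Fix $m$ and $q$. For each $n$, let $N_1,\dots,N_n$ be independent, with laws that may depend on $n$. As $n\to\infty$:

(a) $C\to1-q/m$ uniformly over dimensions, regressors and scores if and only if $\rho\to0$;

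(b) $C_*\to0$ if and only if $\rho\to\infty$.

*Proof:* Part (a) follows from (18) and (20), and part (b) from (19) and (21). ■

### C. Optimality of the Linear Rate

The loss in (9) is quadratic in $\sqrt\kappa$, whereas the first bound in (18) is linear in $\rho$. The linear order cannot be improved, even for standard SPS.

*Theorem 4 (Sharp Order):* For every $0<q<m$ there is $c>0$ with the following property. For each $\epsilon\in(0,1/4]$, there are regressors and independent noise with $n=4$, $d=2$ and $\rho=\epsilon$ for which standard SPS has $C\le1-q/m-c\epsilon$.

*Proof:* Let $\varphi_1=\varphi_2=(1,0)^{\mathrm T}$ and $\varphi_3=\varphi_4=(0,1)^{\mathrm T}$. Put $\beta=(1-\epsilon)/(1+\epsilon)$, and choose an even integer $k\in[1/\epsilon,1/\epsilon+2]$.

For $t=1,2$, let $N_t=(-2)^{G_t}$, where $\mathbb P\{G_t=j\}=(1-\beta)\beta^j$ for $j\ge0$. Let $N_3=\pm1$ and $N_4=\pm2^{k-1/2}$ be symmetric. Summing a geometric series gives

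$$\mathbb E[\operatorname{sign}(N_t)\mathbb 1\{G_t\ge j\}]=(-1)^j\epsilon\,\mathbb P\{G_t\ge j\}.$$

Thus $r_1=r_2\le\epsilon$ by (13), and the sign score gives equality. As $r_3=r_4=0$, we have $\rho=\epsilon$.

Write $V=N_1N_2$ and $Z=N_3N_4$. Given the magnitudes, $\|S_0(\theta^*)\|^2$ is an increasing affine function of $V+Z$. Sign perturbation produces the four distinct values $\pm|V|\pm|Z|$ with equal probabilities. If $V+Z$ is the $j$th largest of them, then $\Pi$ is uniform on $[(j-1)/4,j/4]$.

Let $g_j$ be the average of $s\mapsto\mathbb P\{B>s\}$ over this interval. Then $g_1>g_2>g_3>g_4$, and their mean is $q/m$. Given $V$, the error probability exceeds $q/m$ by

$$\tfrac14\operatorname{sign}(V)\times\begin{cases}g_1+g_2-g_3-g_4&\text{if }|V|>|Z|,\\ g_1-g_2+g_3-g_4&\text{if }|V|<|Z|.\end{cases}$$

The first case occurs exactly when $G_1+G_2\ge k$. For even $j$,

$$\gamma_j\triangleq\mathbb E[\operatorname{sign}(V)\mathbb 1\{G_1+G_2\ge j\}]=(1-\beta)^2\sum_{i\ge j}(i+1)(-\beta)^i=\epsilon^2\beta^j\big(1+j(1+\beta)\big).$$

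Consequently,

$$1-C-\frac qm=\frac{\gamma_0}4(g_1-g_2+g_3-g_4)+\frac{\gamma_k}2(g_2-g_3).$$

The first term is positive. Since $k\le3/(2\epsilon)$ and $\ln(1/\beta)\le2\epsilon/(1-\epsilon^2)$, we have $\beta^k\ge\exp(-4)$, and so $\gamma_k\ge\epsilon\exp(-4)$. Take $c=\exp(-4)(g_2-g_3)/2$. ■

## IV. Numerical Illustration

We use the sample size $n=50$ and the nominal level $1-q/m=90\%$ of the experiments in [2]. Table I evaluates (3) and the closed-form bound (9) with $\kappa=n\bar\eta^2$. The entries are guarantees, rounded down, and involve no simulation. The exact value (8) is at least as large as both.

| Bound on the deviation ($\bar\eta$) | 1% | 2% | 5% | 10% |
|---|---|---|---|---|
| Bound (3), from [2] | 50.8% | 27.1% | vacuous | vacuous |
| Bound (9) | 89.8% | 89.5% | 87.3% | 79.2% |

TABLE I. Guaranteed coverage for $n=50$ and nominal level 90%.

For $\bar\eta=10\%$, bound (9) also shows that standard SPS with $m=100$ and $q=3$ has coverage above 90%. For total variation distance $\nu=0.005$ at nominal level 90%, bound (4) guarantees 65%, while (10) guarantees 88.7%.

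## V. Conclusions

For independent noise and deterministic regressors, we have found the exact worst-case coverage of SPS under both asymmetry models of [2]. We have also shown that the weaker quantity $\rho$ decides when coverage is asymptotically preserved, and when it collapses, in the worst case over regressors and scores.

A particular choice of regressors and scores may behave better than this worst case, and the constants in Section III are not claimed to be optimal. We have not treated dependent noise. We also leave open whether lowering $q/m$ can restore any prescribed confidence level when only a bound on $\rho$ is known.
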